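\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1}\quad}{\ \rule{0.5em}{0.5em}\medskip}
\def\P{{\mathbb P}}
\def\E{{\bf E}}

\title{Test martingales for sampling without replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An integrated test martingale is a mixture of products of factors with mean at most 1.
It is designed for independent observations.
When the sample is drawn without replacement it ceases to be a supermartingale,
and optional stopping can raise its expectation above 1.
We prove that the associated test nevertheless keeps its level,
with no correction and no knowledge of the population size:
if no factor exceeds 2 and $\alpha\le0.05$,
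the process ever reaches $1/\alpha$ with probability at most $\alpha$.
For factors bounded by $K$ the same holds for $\alpha\le e^{-10}/K$,
and for arbitrary factors it suffices to add an absolute constant to the threshold.
The inequality is false at $\alpha=3/4$, and it is false for general adaptive stakes.
\\
These results are a sequential counterpart of Hoeffding's comparison
of sampling with and without replacement.
They imply that tests and confidence bounds for financial and election audits,
derived for sampling with replacement, can be used unchanged
by an auditor who never draws the same unit twice.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{Introduction}

Our starting point is the work of Hendriks \cite{H1}, who tests the mean of a bounded
random variable by following a positive martingale until it reaches $1/\alpha$.
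The martingale recommended there is an \emph{integrated} one:
it averages, over a stake $c$, the capital of a gambler who uses $c$ at every draw.
The same construction underlies Wald's sequential test \cite{W},
Robbins' method of mixtures \cite{R}, Bayes factors against a simple hypothesis \cite{SSVV},
and many confidence sequences \cite{HRMS,OJ,WR2}.
The size of the test is controlled by Ville's maximal inequality \cite{V}.
In a finite population this argument requires sampling with replacement.
But real samples are often drawn without replacement, or obtained by shuffling a fixed list.
We ask whether the test is then still valid.

For a fixed sample size the answer is yes, by Hoeffding's comparison theorem \cite[Thm.~4]{Ho}.
Under optional stopping the martingale argument breaks down,
because early losses make the remaining population favorable to the gambler.
Take two units with factors $3/2$ and $1/2$, and stop as soon as the first of them is drawn.
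The expected capital is $9/8$.
This is the effect exploited in Shepp's urn problem \cite{Sh}.

Two ways around the difficulty are known.
One may recenter each factor at the mean that the remaining units would have under the
null hypothesis \cite{WR1,WR2,H2,St,MR}, or use the martingales of Serfling \cite{Se,BM}.
The resulting procedures are valid and often more powerful.
However, they are different procedures, they use the population size,
and they do not decide whether the original test is valid.
Alternatively, draws without replacement are negatively associated \cite{JP},
so Shao's comparison theorem for maxima of partial sums \cite{Sha} applies to the logarithm of a single product.
This bounds the size by $e\alpha$, and does not cover mixtures.
We know of no earlier proof of the bound $\alpha$, even for Wald's test on binary data.
We obtain it for all mixtures of factors not exceeding 2, at all levels $\alpha\le0.05$.

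\medskip
Let $\Omega$ be a population of $L$ units, and let $\omega_1,\ldots,\omega_L$ be its elements in uniformly random order.
The $\sigma$-algebra $\mathcal F_k$ contains $\omega_1,\ldots,\omega_k$.
It may contain other information, provided that given $\mathcal F_k$
the next draw is uniform on the units not yet drawn.
A stopping time takes values in $\{0,\ldots,L\}\cup\{\infty\}$.
We write $\E(X;A)$ for the expectation of $X$ restricted to the event $A$, and $x^+=\max(x,0)$.

A \emph{factor} is a function $y:\Omega\to[0,\infty)$ with $\sum_\omega y(\omega)\le L$.
A \emph{test measure} is a probability measure $\pi$ on the set of factors. We put
$$
M_k(y)=\prod_{i=1}^k y(\omega_i),\qquad M_k(\pi)=\int M_k(y)\,\pi(dy).
$$
If the $\omega_i$ were drawn with replacement, these would be positive supermartingales starting at 1.

In a financial audit $\Omega$ is the set of monetary units,
and $T(\omega)\in[0,1]$ is the fraction by which unit $\omega$ is overstated.
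Write $\E(T)$ for the population mean.
To test $H_0:\E(T)\ge\mu$ one uses
\begin{equation}\label{audit}
y_c(\omega)=1-c\,\frac{T(\omega)-\mu}{1-\mu},\qquad 0\le c\le1,
\end{equation}
and a probability measure on $c$.
Under $H_0$ each $y_c$ is a factor, and $y_c\le2$ whenever $\mu\le1/2$.

\medskip
We will need several comparisons involving the positive functions
$$
\varphi(z)=z\log z-z+1=\int_1^z\frac{z-r}{r}\,dr,\qquad \psi(z)=1-ze^{1-z},\qquad z\ge0 .
$$
Part (c) below is the pointwise form of a familiar comparison of
Kullback--Leibler and Hellinger distances (cf.\ \cite{BiM}).

\begin{lemma}\label{elementary}
{\rm(a)} For $0\le z\le2$,
$$(z-1)^2\le2.6\,\varphi(z),\qquad \psi(z)\ge0.68\,\varphi(z),\qquad 1-(1-\psi(z))^2\ge\varphi(z).$$
{\rm(b)} For $z\ge0$, $\min(z-1,1/e)^2\le2.7\,\psi(z)$.
\\
{\rm(c)} For $z\ge0$, $\varphi(z)\le(2+(\log z)^+)(\sqrt z-1)^2$.
\end{lemma}

\begin{proof}
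Put $a=z-1$.

(a) The ratio $\varphi(z)/a^2=\int_0^1(1-v)(1+va)^{-1}dv$ decreases in $a$,
and $\varphi(2)=0.3862\ldots>1/2.6$. This gives the first inequality.
For $z\le1$, comparing power series in $1-z$ gives $e^{1-z}\le1-\log z$.
Hence $\psi\ge\varphi$ on $[0,1]$, and the other two inequalities hold there.
For $1<z\le2$ the ratio
$$
\frac{\psi'(z)}{\varphi'(z)}=\frac{ze^{1-z}}{z\log z/(z-1)}
$$
has a decreasing numerator and an increasing denominator.
Since $\psi(1)=\varphi(1)=0$, the ratio $\psi/\varphi$ decreases too,
and it is at least $\psi(2)/\varphi(2)=0.6840\ldots$.
Moreover $\psi\le\psi(2)<0.27$, so $\psi(2-\psi)\ge1.73\cdot0.68\,\varphi\ge\varphi$.

(b) For $a\le0$ we have $\psi\ge\varphi\ge a^2/2$.
For $0\le a\le1/e$ we have $\psi(z)=\int_0^ave^{-v}dv\ge a^2(1/2-a/3)\ge a^2/2.7$.
For larger $a$, use that $\psi$ increases.

(c) Let $z=v^2$.
The function $2(v-1)^2-\varphi(v^2)$ vanishes at $v=1$ and has derivative $-4\varphi(v)\le0$.
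This settles $v\le1$.
For $v\ge1$ the claim is equivalent to $\log v\le(v-1)(3v-1)/(4v-2)$.
This follows from $\log v\le(v^2-1)/(2v)$ and $(v+1)(2v-1)\le v(3v-1)$.
\end{proof}

In section \ref{Maximal} we state the maximal inequalities, show by examples what limits them,
and derive them from an optional stopping theorem for a single factor.
In section \ref{Drift} we construct the supermartingales on which that theorem rests.
In section \ref{Behavior} we estimate what a gambler gains and loses from the absence of replacement,
and complete the proof.
In section \ref{Confidence} we turn to tests and confidence regions.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Test martingales without replacement}\label{Maximal}

All statements hold for every population size $L$.
Unless we say otherwise, probabilities refer to sampling without replacement.
Throughout, $C=25000$.

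\begin{theorem}\label{main}
Let $\pi$ be a test measure such that $y\le2$ for $\pi$-almost every $y$, and let $0<\alpha\le1/20$. Then
\begin{equation}\label{Ville}
\P\{\exists k\le L:M_k(\pi)\ge1/\alpha\}\le\alpha .
\end{equation}
\end{theorem}

\begin{theorem}\label{general}
Let $\pi$ be any test measure.
\begin{itemize}
\item[\rm(a)] If $K\ge1$ and $y\le K$ for $\pi$-almost every $y$,
then {\rm(\ref{Ville})} holds for $0<\alpha\le e^{-10}/K$.
\item[\rm(b)] For every stopping time $N\le L$,
$$\E\big((M_N(\pi)-C)^+\big)\le1\qquad\hbox{and}\qquad\E(M_N(\pi))\le2.6 .$$
In particular $\P\{\exists k\le L:M_k(\pi)\ge C+1/\alpha\}\le\alpha$ for all $\alpha>0$.
\item[\rm(c)] If $q=\pi\{y:\max y>2\}$ and $0<\alpha\le1/20$, then
$$\P\{\exists k\le L:M_k(\pi)\ge(1+1.6\,q)/\alpha\}\le\alpha .$$
\end{itemize}
\end{theorem}
By (b), the uncorrected test has size at most $\alpha+O(\alpha^2)$,
uniformly over all populations and all test measures.

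Theorem \ref{main} can be phrased without mentioning mixtures.
Consider functions $m_k:\Omega^k\to[0,\infty)$, $k\ge0$, with $m_0=1$,
that form a martingale under sampling with replacement.
Call this martingale \emph{order invariant} if each $m_k$ is a symmetric function.

\begin{corollary}\label{invariant}
Suppose an order invariant test martingale for sampling with replacement never more than doubles in one step.
Then for $\alpha\le1/20$ it reaches $1/\alpha$ with probability at most $\alpha$ under sampling without replacement.
\end{corollary}

\begin{proof}
The functions $L^{-k}m_k$ are the marginal laws of an infinite exchangeable sequence in $\Omega$.
By de Finetti's theorem $m_k=M_k(\pi)$ for some test measure $\pi$.
For each $\omega$ we have $\int y(\omega)^k\pi(dy)=m_k(\omega,\ldots,\omega)\le2^k$ for all $k$.
Thus $y(\omega)\le2$ for $\pi$-almost every $y$, and Theorem \ref{main} applies.
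\end{proof}

\begin{remark}
The right hand side of {\rm(\ref{Ville})} cannot be multiplied by a constant less than 1.
Let $y=2$ on half of $\Omega$ and $y=0$ on the other half, and let $\alpha=2^{-j}$.
The probability of reaching $1/\alpha$ tends to $\alpha$ as $L\to\infty$.
\end{remark}

\begin{remark}\label{counter}
Some restriction on $\alpha$ is necessary.
Let $L=25$, with $y=4/3$ on twelve units, $y=3/4$ on twelve units and $y=0$ on the last one.
Then $y$ is a factor, but $\P\{\exists k:M_k(y)\ge4/3\}=0.7518\ldots>3/4$.
\end{remark}
To see this, put $n=12$ and read the nonzero values as steps $\pm1$.
This walk first reaches $+1$ at step $2j+1$ with probability
$b_j\binom{2n-2j-1}{n-j-1}/\binom{2n}n$, where $b_j$ is the $j$th Catalan number.
The zero comes later with probability $(2n-2j)/(2n+1)$.
The required probability is therefore
$$
\frac1{(2n+1)\binom{2n}n}\sum_{j=0}^{n-1}b_j\,(n-j)\binom{2n-2j}{n-j}
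=1-\frac{4^n}{(2n+1)\binom{2n}n}=1-\frac{16777216}{67603900}.
$$
Here the sum was evaluated as the coefficient of $x^n$ in
$$\frac{1-\sqrt{1-4x}}{2x}\cdot\frac{2x}{(1-4x)^{3/2}}=(1-4x)^{-3/2}-(1-4x)^{-1}.$$

\begin{remark}
Without order invariance, Corollary \ref{invariant} fails at every level.
Let $L=2n$, with $T=1$ on half of $\Omega$ and $T=0$ on the other half.
Let $p_k$ be $(n-\sum_{i<k}T(\omega_i))/(L-k+1)$, truncated to $[0,1]$.
At time $k\le L$ multiply the capital by $2p_k$ if $T(\omega_k)=1$, and by $2(1-p_k)$ otherwise.
With replacement this is a test martingale for $\E(T)=1/2$ that never more than doubles.
Without replacement it ends at $4^n/\binom{2n}n\ge\sqrt L$ with probability 1.
\end{remark}

A maximal inequality for each single factor would not imply one for mixtures.
We need a statement that can be integrated over $y$.
The following theorem says that the usual optional stopping inequality,
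though false in general, is true for stopping rules that seldom stop.

\begin{theorem}\label{rare}
Let $y$ be a factor and $N$ any stopping time.
Put $\beta=\P\{N<\infty\}$ and $F(y)=\E(M_N(y);N<\infty)$. Then
\begin{itemize}
\item[\rm(i)] $F(y)\le1+10\,(\beta-1/20)^+$ if $y\le2$;
\item[\rm(ii)] $F(y)\le1+\frac18(e^{10}K\beta-1)^+$ if $y\le K$ and $K\ge1$;
\item[\rm(iii)] $F(y)\le1+C\beta$;
\item[\rm(iv)] $F(y)\le2.6$.
\end{itemize}
\end{theorem}
The proof occupies sections \ref{Drift} and \ref{Behavior}.
\medskip

\begin{proof}[Proof of Theorems \ref{main} and \ref{general}]
Let $N$ be the first $k$ with $M_k(\pi)\ge\lambda$, or $\infty$ if there is none.
Its probability $\beta$ of being finite does not depend on $y$, and
$$\lambda\beta\le\E(M_N(\pi);N<\infty)=\int F(y)\,\pi(dy).$$
For Theorem \ref{main} take $\lambda=1/\alpha$. Since $\alpha\le1/20$, (i) gives
\begin{equation}\label{boot}
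\lambda(\beta-\alpha)\le10\,(\beta-\alpha)^+ .
\end{equation}
As $\lambda\ge20$, this forces $\beta\le\alpha$.
For part (c) of Theorem \ref{general} take $\lambda=(1+1.6q)/\alpha$.
By (i) and (iv) the integral is at most $1+1.6q+10(\beta-\alpha)^+$, so (\ref{boot}) holds again.
For part (a) take $\lambda=1/\alpha$.
Then (ii) gives $\beta/\alpha-1\le\frac18(\beta/\alpha-1)^+$, so $\beta\le\alpha$.

For the first inequality of (b), replace the given stopping time $N$ by $\infty$ on the event $\{M_N(\pi)\le C\}$,
and integrate (iii).
The second inequality follows by integrating (iv).
The last claim of (b) follows from the first, by stopping when $C+1/\alpha$ is reached, or else at time $L$.
\end{proof}

\begin{remark}\label{onejump}
In Theorem \ref{rare}, the range of $\beta$ for which $F\le1$ has to depend on the size of the factor.
Let $y=1+a$ on one unit and $y=1-a/(L-1)$ on the others.
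Stop at the exceptional unit if it is among the first $\beta L$ draws, and otherwise never.
As $L\to\infty$, $F(y)$ tends to $(1+a)(1-e^{-a\beta})/a$.
For any $\beta>0$ this exceeds 1 when $a$ is large.
For $\beta=1$ and $a=1.8$ it exceeds $1.29$.
\end{remark}
This example does not contradict (\ref{Ville}).
We do not know whether (\ref{Ville}) holds below some fixed level for all test measures, whatever the size of the factors.
Nor have we determined how far the range of $\alpha$ in Theorem \ref{main} extends;
by Remark \ref{counter} it does not include $3/4$.
The constants $e^{10}$ and $C$ are presumably far too large.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Drift and supermartingales}\label{Drift}

In proving Theorem \ref{rare} we may assume that
\begin{equation}\label{meanone}
\sum_\omega y(\omega)=L .
\end{equation}
Indeed, this can be arranged by raising values below 1 to at most 1.
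That does not decrease $F(y)$, and it preserves any bound $y\le K$ with $K\ge1$.
We also assume that $y$ is not identically 1, since in that case $F(y)=\beta\le1$.

Fix $y$, write $M_k=M_k(y)$ and $a(\omega)=y(\omega)-1$, and let
$$
D_k=\sum_{i>k}a(\omega_i)=-\sum_{i\le k}a(\omega_i)
$$
be the surplus left in the population. The drift of the capital is
$$\E(M_{k+1}-M_k\mid\mathcal F_k)=\frac{M_kD_k}{L-k}.$$
From $z\le e^{z-1}$ we obtain the basic inequality
\begin{equation}\label{revert}
M_k\le e^{-D_k}.
\end{equation}
So the drift can be positive only while the capital is below 1.
Above 1 it is at most $-M_k\log M_k/(L-k)$.
The total expected positive drift is
$$
G=\sum_{k=0}^{L-1}\frac{\E(M_kD_k^+)}{L-k},
$$
which we call the \emph{gain}.

To set the negative drift against the gain, we use it to pay for bending the capital into a convex function.
Let $K\ge\max y$, and let $w\ge0$ be a bounded measurable function with compact support in $[K,\infty)$.
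Put
$$
\eta=\int w(u)\frac{du}u,\qquad \zeta=\int w(u)\,du,\qquad
\rho(m,z)=\int_1^z\frac{z-r}r\,w(mr)\,dr .
$$
Notice that $\rho(m,z)\ge0$ for $z<1$ as well as for $z\ge1$.

\begin{lemma}\label{bend}
Suppose that
\begin{equation}\label{condition}
\sum_\omega\rho(m,y(\omega))\le\log m\qquad\hbox{for all }m>1 .
\end{equation}
Then for every stopping time, in the notation of Theorem \ref{rare},
$$(1+\eta)F(y)\le1+G+\zeta\beta .$$
\end{lemma}

\begin{proof}
Let $\Phi(m)=m+\int(m-u)^+w(u)\,du/u$.
Then $\Phi\ge0$, $\Phi'\ge1$, $\Phi(m)=m$ on $[0,K]$, and $\Phi(m)\ge(1+\eta)m-\zeta$.
Taylor's formula gives
$$\Phi(mz)-\Phi(m)=m(z-1)\Phi'(m)+m\rho(m,z).$$
Sum this over the units not yet drawn, and use $\rho\ge0$ for the others. This yields
$$
(L-k)\,\E(\Phi(M_{k+1})-\Phi(M_k)\mid\mathcal F_k)
\le M_k\Big(\Phi'(M_k)D_k+\sum_\omega\rho(M_k,y(\omega))\Big).
$$
If $M_k\le1$, then $\Phi'(M_k)=1$ and all the terms $\rho$ vanish, so the right hand side equals $M_kD_k$.
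If $M_k>1$, then $\Phi'(M_k)D_k\le-\log M_k$ by (\ref{revert}),
so the right hand side is at most 0 by (\ref{condition}).
Hence
$$\Phi(M_k)-\sum_{j<k}\frac{M_jD_j^+}{L-j}$$
is a supermartingale starting at 1. Stopping it at $N\wedge L$, we find
$$(1+\eta)F(y)-\zeta\beta\le\E(\Phi(M_N);N<\infty)\le\E(\Phi(M_{N\wedge L}))\le1+G .$$
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Behavior of the process $\{M_k(y)\}_k$}\label{Behavior}

We want to choose $w$ so that $\eta$ exceeds $G$.
Both will be compared with the reciprocal of the total dispersion of $y$,
which we measure in three ways:
$$
\kappa=\sum_\omega\varphi(y(\omega)),\qquad
\delta=\sum_\omega\psi(y(\omega)),\qquad
h=\sum_\omega\big(\sqrt{y(\omega)}-1\big)^2 .
$$
All three are strictly positive.

\subsubsection*{Size of the gain}

\begin{lemma}\label{gain}
{\rm(a)} If $y\le2$, then $G\le1.84/\kappa$.
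\\
{\rm(b)} In general $G\le7/h$.
\\
{\rm(c)} In general $G\le1.6$.
\end{lemma}

\begin{proof}
For $0<t<1$ let $A$ be a random set containing each unit independently with probability $t$,
and write $\E_t$ for the corresponding expectation. Put
$$
M=\prod_{\omega\in A}y(\omega),\qquad D=\sum_{\omega\notin A}a(\omega),\qquad
W=Me^D=\prod_{\omega\in A}\big(1-\psi(y(\omega))\big)\le1 .
$$
Given $|A|=k$, the pair $(M,D)$ is distributed as $(M_k,D_k)$.
For $k<L$ we have $\int_0^1\binom Lk t^k(1-t)^{L-k-1}dt=1/(L-k)$, while $D_L=0$. Therefore
\begin{equation}\label{integral}
G=\int_0^1\frac{g(t)}{1-t}\,dt,\qquad\hbox{where}\quad g(t)=\E_t(MD^+)=\E_t(W\,D^+e^{-D}).
\end{equation}
We use three facts. By independence, for every $v:\Omega\to[0,\infty)$,
\begin{equation}\label{product}
\E_t\Big(\prod_{\omega\in A}v(\omega)\Big)\le\exp\Big(t\sum_\omega(v(\omega)-1)\Big).
\end{equation}
By (\ref{meanone}), $D$ has mean zero, so
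\begin{equation}\label{variance}
\E_t(D^2)\le(1-t)\sum_\omega a(\omega)^2 .
\end{equation}
Finally, writing $1/(1-t)=1+t/(1-t)$ and using $te^{-st}\le1/(es)$, we get for $s>0$ and $0<\varepsilon<1$
\begin{equation}\label{early}
\int_0^{1-\varepsilon}\frac{e^{-st}}{1-t}\,dt\le\frac1s\Big(1+\frac{\log(1/\varepsilon)}e\Big).
\end{equation}
In each case we split the integral (\ref{integral}) at a point $1-\varepsilon$.
On the last piece we use $\int_{1-\varepsilon}^1(1-t)^{-1/2}dt=2\sqrt\varepsilon$.

(a) Since $D^+e^{-D}\le1/e$, inequality (\ref{product}) and Lemma \ref{elementary}(a) give
$$g(t)\le e^{-1}\E_t(W)\le e^{-1}e^{-0.68\kappa t}.$$
Since also $D^+e^{-D}\le|D|$, the Cauchy--Schwarz inequality together with
(\ref{product}), (\ref{variance}) and Lemma \ref{elementary}(a) gives
$$g(t)\le\sqrt{\E_t(W^2)\,\E_t(D^2)}\le e^{-\kappa t/2}\sqrt{2.6\,\kappa(1-t)} .$$
Take $\varepsilon=0.01$. Using $\sup_{x>0}x^pe^{-bx}=(p/(be))^p$ we find
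$$
\kappa G\le\frac{1+(\log100)/e}{0.68\,e}+0.2\sqrt{2.6}\,\kappa^{3/2}e^{-0.495\kappa}
\le1.458+0.380<1.84 .
$$

(b) By (\ref{meanone}) we have $\sum_\omega(\sqrt{y(\omega)}-1)=-h/2$, so $\E_t(\sqrt M)\le e^{-ht/2}$.
On $\{D>0\}$ we have $M\le e^{-D}<1$.
Hence $MD^+\le(2/e)\sqrt M$ and $MD^+\le M^{1/4}|D|$.
Also $\sqrt{y(\omega)}\le1+\sqrt h$, so that $\sum_\omega a(\omega)^2\le h(2+\sqrt h)^2$. Thus
$$
g(t)\le\frac2e\,e^{-ht/2}\qquad\hbox{and}\qquad g(t)\le e^{-ht/4}(2+\sqrt h)\sqrt{h(1-t)} .
$$
With $\varepsilon=10^{-4}$ we obtain
$$
hG\le\frac4e\Big(1+\frac{\log10^4}e\Big)+0.02\,(2h^{3/2}+h^2)e^{-0.249h}\le6.46+0.31<7 .
$$

(c) Let $B=\{\omega:a(\omega)>1/e\}$, and let $D'$ be the sum of $a(\omega)$ over $\omega\notin A\cup B$.
By (\ref{meanone}), $\E_t(D')\le0$, so $\E_t((D'^{\,+})^2)$ is at most the variance of $D'$.
If $B\subseteq A$ then $D=D'$.
The opposite event has probability at most $(1-t)|B|$, and on it we use $D^+e^{-D}\le1/e$.
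With Lemma \ref{elementary}(b) this gives
$$
\E_t\big((D^+e^{-D})^2\big)\le(1-t)\Big(\sum_{\omega\notin B}a(\omega)^2+\frac{|B|}{e^2}\Big)\le2.7\,\delta(1-t).
$$
Since $\E_t(W^2)\le\E_t(W)\le e^{-\delta t}$, we get $g(t)^2\le2.7\,\delta e^{-\delta t}(1-t)$.
Also $g(t)\le1/e$. With $\varepsilon=0.1$ we find
$$
G\le\frac{\log10}e+2\sqrt{0.1}\,\sqrt{\frac{2.7}{0.9\,e}}\le0.85+0.67<1.6 .
$$
\end{proof}

Taking $w=0$ in Lemma \ref{bend} gives $F(y)\le1+G$.
So Lemma \ref{gain}(c) proves part (iv) of Theorem \ref{rare}.

\subsubsection*{Factors that at most double the capital}

\begin{proof}[Proof of Theorem \ref{rare}(i)]
Take $K=2$. Let $v(u)=\log u-\frac14$ for $u\ge2$ and $v(u)=0$ for $u<2$.
This function is nondecreasing, and $v(m)\le\log m$ for $m>1$.
Let $w=v/\kappa$ on $[2,20]$ and $w=0$ elsewhere.
Condition (\ref{condition}) will follow by summation over $\omega$ once we show that
\begin{equation}\label{single}
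\int_1^z\frac{z-r}r\,v(mr)\,dr\le\varphi(z)\log m\qquad\hbox{for }m>1,\ 0\le z\le2 .
\end{equation}
For $z\le1$ this holds because $v(mr)\le v(m)$ when $r\le1$.

For $1<z\le2$ let $R_z$ have density $(z-r)/(r\varphi(z))$ on $[1,z]$.
Put $x=\log m$. We must show that $\E(v(mR_z))\le x$.
The ratio $(z-r)^+/(2-r)$ is nonincreasing on $[1,2)$, so $R_z$ is stochastically smaller than $R_2$.
It is therefore enough to treat $z=2$. We have
$$
\E(\log R_2)=\frac{(\log2)^2-\varphi(2)}{\varphi(2)}=0.2437\ldots<\frac14 .
$$
If $x\ge\frac14$, then $v(mR_2)\le x+\log R_2-\frac14$, and the claim follows.
If $0<x<\frac14$, then $v(mR_2)\le\log2$, and $v(mR_2)=0$ unless $R_2\ge2e^{-x}$.
That event has probability $2(x-1+e^{-x})/\varphi(2)\le x^2/\varphi(2)$.
Hence $\E(v(mR_2))\le1.8\,x^2\le x$. This proves (\ref{single}).

Next we compute
\begin{align*}
\kappa\eta&=\tfrac12\big[(\log20-\tfrac14)^2-(\log2-\tfrac14)^2\big]=3.671\ldots,\\
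\kappa\zeta&=20\log20-2\log2-22.5=36.028\ldots.
\end{align*}
So $\zeta<10\eta$, and $\eta-\zeta/20>1.86/\kappa>G$ by Lemma \ref{gain}(a).
Lemma \ref{bend} now yields
$$F(y)\le1+\frac{\zeta}{1+\eta}\Big(\beta-\frac1{20}\Big)\le1+10\Big(\beta-\frac1{20}\Big)^+ .$$
\end{proof}

\subsubsection*{Arbitrary factors}

\begin{proof}[Proof of Theorem \ref{rare}(ii) and (iii)]
Let $K\ge\max y$, and let $w=1/h$ on $[e^2K,e^{10}K]$ and $w=0$ elsewhere.
To verify (\ref{condition}) we show that, with $x=\log m>0$,
$$h\,\rho(m,z)\le x\,(\sqrt z-1)^2\qquad\hbox{for }0\le z\le K .$$
If $x\le2$ the left hand side is zero. So let $x=2+\xi$ with $\xi>0$.
If $z\le e^\xi$, the claim follows from $h\rho(m,z)\le\varphi(z)$ and Lemma \ref{elementary}(c).
Suppose that $z>e^\xi$.
Then $w(mr)>0$ implies $mr\ge e^2z$, that is $r\ge ze^{-\xi}$. Hence
$$h\,\rho(m,z)\le\int_{ze^{-\xi}}^z\frac{z-r}r\,dr=z(\xi-1+e^{-\xi}).$$
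The last expression is convex in $\xi$.
It equals 0 at $\xi=0$ and $\varphi(z)$ at $\xi=\log z$.
By Lemma \ref{elementary}(c) it is at most the affine function $(2+\xi)(\sqrt z-1)^2$ at both points,
and so also between them.

We have $\eta=8/h$ and $\zeta<e^{10}K/h$. Lemmas \ref{bend} and \ref{gain}(b) give
$$F(y)\le1+\frac{e^{10}K\beta-1}{h+8},$$
which implies (ii).
For (iii) choose $K=\max y$.
Then $K\le(1+\sqrt h)^2\le\frac98(h+8)$ by the Cauchy--Schwarz inequality, and $\frac98e^{10}<C$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Confidence regions}\label{Confidence}

Let $T:\Omega\to[0,1]$ have mean $\nu$, and put $T_i=T(\omega_i)$.
In this section $\alpha\le1/20$. None of the procedures below uses $L$.

\subsubsection*{Confidence bounds}

Choose a probability measure $\pi$ on the stakes $c\in[0,1]$.
For $0\le\mu<1$ consider the integrated process of \cite{H1},
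$$M_k^\mu=\int_0^1\prod_{i=1}^k\Big(1-c\,\frac{T_i-\mu}{1-\mu}\Big)\pi(dc),$$
and let $U_k=\sup\{\mu\in[0,1):M_k^\mu<1/\alpha\}$.

\begin{corollary}
If $\mu\le1/2$, the test that rejects $H_0:\nu\ge\mu$ when $M_k^\mu$ reaches $1/\alpha$
has size at most $\alpha$ under sampling without replacement.
If $\nu\le1/2$, then $\P\{\forall k\le L:\nu\le U_k\}\ge1-\alpha$.
\end{corollary}

\begin{proof}
For the first claim apply Theorem \ref{main} to the factors (\ref{audit}).
For the second, take $\mu=\nu$ in the first.
\end{proof}

So an auditor whose population is at most half overstated may draw monetary units without replacement,
stop at any time, and report the smallest bound found.
It matters that the remaining \emph{units} stay equally likely.
A design that removes a whole book item once one of its units is drawn is not covered.

\subsubsection*{Confidence intervals}

To cover all values of $\nu$, choose a probability measure $\pi$ on $[-1,1]$ and put
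$$I_k=\Big\{\mu\in[0,1]:\int_{-1}^1\prod_{i=1}^k\big(1+c\,(\mu-T_i)\big)\pi(dc)<1/\alpha\Big\}.$$

\begin{corollary}
Each $I_k$ is an interval, and $\P\{\forall k\le L:\nu\in I_k\}\ge1-\alpha$.
\end{corollary}

\begin{proof}
As in \cite{H1}, the first claim follows from convexity in $\mu$.
For fixed $c$ the terms of the product are nonnegative, affine and monotone in the same direction,
so the product is convex.
At $\mu=\nu$ the functions $1+c(\nu-T)$ are factors bounded by 2, so Theorem \ref{main} applies.
\end{proof}

\begin{remark}
The ballot-polling audit of \cite{LSY}, for reported share $p$ in a two-candidate contest,
multiplies by $2p$ for a ballot for the reported winner, by $2(1-p)$ for a ballot for the reported loser,
and by 1 otherwise. Here $p>1/2$.
If the reported winner did not receive more votes than the loser, this is a factor bounded by 2.
So this audit, and any mixture of such audits over $p$,
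keeps every risk limit up to $5\%$ when the ballots are not returned.
\end{remark}

\begin{remark}
Robbins' normal mixture uses $y_\theta=\exp(\theta(T-\nu)-\theta^2/8)$,
which is a factor by Hoeffding's lemma \cite{Ho}.
We have $y_\theta\le2$ for $|\theta|\le3/4$.
If $\theta$ has mean 0 and standard deviation at most $1/4$,
then $q<0.003$ in Theorem \ref{general}{\rm(c)}.
The $95\%$ confidence sequence is then valid without replacement
once its threshold is raised from $20$ to $20.1$.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
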